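# A trade-off between output weights and the number of perceptrons for boolean functions of spectral norm one

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the number of hidden units in a one-hidden-layer network depends on a bound $W$ on the sum of the absolute values of its output weights. The activation function is a nondecreasing sigmoidal and the input weights are arbitrary. For explicit functions $f:\{0,1\}^d\to\{0,1\}$ of spectral norm one, we determine to first order in the exponent how many units are needed to achieve the mean-square-norm error $\|f\|/2$. In particular, for fixed $A\ge1$, $\eta>0$ and large $d$, one of these functions needs $2^{(1/2-\eta)d}$ units if $W\le d^A$. Yet it is computed exactly by polynomially many Heaviside perceptrons with output weights $\pm1$, and also by a Heaviside network with $W=2d+1$.

## 1 Introduction

The theorem of Jones [7] and Barron [1] converts a representation of a function with small output weights into an approximation with few hidden units. Hlaváčková and Kůrková [6] applied it to functions of $d$ boolean variables. Let $B_f$ be the *spectral norm* of $f$, the sum of the absolute values of its Fourier coefficients. Their argument achieves the error $\varepsilon$ with
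$$\left\lceil (2d+1)^2B_f^2/\varepsilon^2\right\rceil \text{ perceptrons and total output weight at most } (2d+1)B_f. \tag{1}$$
One may hope that far fewer than $\varepsilon^{-2}$ units suffice when $f$ is boolean-valued, or when $f$ is itself computed by a small network. We show that this fails even for functions with both properties and with $B_f=1$. For these functions we also determine how many units can be saved by allowing larger output weights.

The lower bounds known to us address other questions.

- Entropy arguments (Makovoz [12], Siegel and Xu [14]) limit rates of approximation over large classes of functions. They do not single out a target that is a small network.
- Correlation arguments (Hajnal et al. [3], Kůrková, Savický and Hlaváčková [10], Kůrková [8], Kůrková and Sanguineti [9]) show that the total output weight must be large. For $B_f=1$, the weight $2d+1$ always suffices.
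- For exact computation with unrestricted weights, Williams [16] proved superpolynomial bounds for semi-explicit functions. Tomar [15] derived exponential bounds for inner products, assuming a recent theorem on tensors. The latter bounds, like those based on blocky or spiky rank [4], use the matrix of the function under a partition of the variables. Our functions are indicators of linear codes, so their blocky rank is one under every partition.

A result of a similar flavour in a different model is Beigel's trade-off between the weight and the degree of polynomial threshold functions [2].

Our function $f_{\ell,s}$ compares two strings, each made of $\ell$ blocks of $s$ bits, so that $d=2\ell s$. It tests whether corresponding blocks are always equal or complementary. Let $n(W)$ be the least number of perceptrons with a given nondecreasing sigmoidal activation and total output weight at most $W$ that approximate $f_{\ell,s}$ within half of its norm. We prove that for $s\ge2$ and $2d+1\le W\le2^\ell$,
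$$\log n(W)=\frac d2\left(1-\frac{\log W}{\ell}+\mathcal O\Big(\frac{\log d}{\ell}+\frac{\log^2s}{s}\Big)\right).$$
Logarithms are to base 2 throughout. When $\ell$ is a large multiple of $\log d$, a polynomial increase of the weight therefore reduces the number of units from $2^{(1/2-\eta)d}$ to a polynomial.

The proof uses three known ideas. Hansen and Podolskii [5] decomposed half-spaces into hyperplanes. Large and small rectangles are treated separately in arguments on matrix rigidity (see e.g. [4]), and singular values were used in that setting by Lokam [11]. The new ingredient is Proposition 3.2, which says that complementing random blocks almost always moves a point out of a small level set of a linear form.

## 2 The block functions

We write boolean values as $\pm1$. This affine substitution changes only input weights and biases. On every cube we use the inner product $\langle f,g\rangle=\mathbf E\,fg$ with respect to the uniform distribution, and the norm $\|.\|$ that it generates. In [6] the inner product is written without the factor $2^{-d}$, but this factor is needed for (1). Relative errors do not depend on it.

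A function $\sigma:\mathcal R\to[0,1]$ is *sigmoidal* if it has the limits $0$ at $-\infty$ and $1$ at $+\infty$. We write $[\,\cdot\,]$ for the indicator of a condition and $\vartheta(t)=[t\ge0]$ for the Heaviside function. A *$\sigma$-network* with $n\ge1$ units computes
$$F(z)=\sum_{j=1}^n w_j\,\sigma(v_j\cdot z+b_j),\qquad w_j,b_j\in\mathcal R,\ v_j\in\mathcal R^d.$$
Its *weight* is $\sum_j|w_j|$. By $n_\sigma(f,W)$ we denote the least number of units of a $\sigma$-network of weight at most $W$ with $\|f-F\|\le\|f\|/2$.

For integers $\ell\ge1$ and $s\ge2$ put
$$d=2\ell s,\qquad X=(\{-1,1\}^s)^\ell,\qquad M=2^{\ell(s-1)}.$$
For $x=(x_1,\dots,x_\ell)$ and $y=(y_1,\dots,y_\ell)$ in $X$ define
$$f_{\ell,s}(x,y)=\prod_{i=1}^{\ell}\big([y_i=x_i]+[y_i=-x_i]\big).$$
A *character* is a product of distinct variables. We call a character on $X$ *even* if it contains an even number of variables from each block. There are $M$ even characters.

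**Proposition 2.1** *We have $f_{\ell,s}(x,y)=\frac1M\sum_{\chi\text{ even}}\chi(x)\chi(y)$. Hence $f_{\ell,s}$ has spectral norm $1$ and $\|f_{\ell,s}\|=M^{-1/2}$.*

**Proof:** For either sign, $[y_i=\pm x_i]=2^{-s}\prod_{j=1}^s(1\pm x_{ij}y_{ij})$. When the two expansions are added, the terms with an odd number of factors $x_{ij}y_{ij}$ cancel and the others double. It remains to multiply over $i$. □

The next construction treats $t$ blocks by listing their signs and the remaining blocks by the Fourier method of [6].

**Proposition 2.2** *For every integer $0\le t\le\ell$, the function $f_{\ell,s}$ is computed exactly by a $\vartheta$-network with at most $(d+2)2^{\ell+s(\ell-t)}$ units and weight at most $(2d+2)2^t$. For $t=0$, the weight $2d+1$ suffices. The function is also computed exactly by $2^{\ell+1}$ Heaviside units with output weights $\pm1$.*

**Proof:** Expand the first $t$ factors of $f_{\ell,s}$ and apply Proposition 2.1 to the others. This gives $2^{t+(s-1)(\ell-t)}$ terms, each with the coefficient $2^{-(s-1)(\ell-t)}$. Each term has the form
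$$[\,y_i=\omega_ix_i\text{ for all }i\le t\,]\;(-1)^{q}, \tag{2}$$
where $\omega\in\{-1,1\}^t$ and $q$ counts the entries $-1$ in some set of variables. So $q$ is an affine function with values in $\{0,\dots,d\}$. The affine function
$$p=\sum_{i\le t}\sum_{j\le s}2^{(i-1)s+j}\,\frac{y_{ij}-\omega_ix_{ij}}2$$
is integer-valued and vanishes exactly when the condition in (2) holds.

Put $h=(d+1)p+q$. Then $0\le h\le d$ if and only if $p=0$. Since $d$ is even, (2) equals
$$\vartheta(h+\tfrac12)+2\sum_{k=1}^d(-1)^k\vartheta(h-k+\tfrac12)-\vartheta(h-d-\tfrac12).$$
This network has $d+2$ units and weight $2d+2$, which proves the first claim. For $t=0$ we have $p=0$, and the last unit can be omitted. For $t=\ell$, each of the $2^\ell$ terms equals $\vartheta(p+\frac12)-\vartheta(p-\frac12)$. □

No argument of $\vartheta$ in these networks vanishes on the cube. After multiplying the arguments by a large constant, we may therefore replace $\vartheta$ by any sigmoidal function with an arbitrarily small error.

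## 3 Level sets of linear forms

We first reduce perceptrons to indicators of hyperplanes. The following is a version of the decomposition in [5], combined with the classical bound on integer weights [13]. We include the proof because we need the normal vectors to be the same for all thresholds.

**Proposition 3.1** *Let $d\ge4$, let $\sigma:\mathcal R\to[0,1]$ be nondecreasing, and let $v\in\mathcal R^d$, $b\in\mathcal R$. There exist integer vectors $u^k$, $0\le k<d^2$, and real numbers $c$, $c_{k,m}$ such that for all $z\in\{-1,1\}^d$*
$$\sigma(v\cdot z+b)=c+\sum_{k}\sum_{m\in\mathcal Z}c_{k,m}\,[u^k\cdot z=m],\qquad \sum_{k,m}|c_{k,m}|\le3d^4.$$

**Proof:** On the cube, $\sigma(v\cdot z+b)$ is a constant plus a combination of the functions $[v\cdot z\ge v\cdot z']$, $z'\in\{-1,1\}^d$, with nonnegative coefficients of sum at most $1$. These functions depend only on the signs of $v\cdot\xi$ for $\xi\in\{-1,0,1\}^d$.

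Consider the system in $v'$ which requires $v'\cdot\xi\ge1$ whenever $v\cdot\xi>0$, and $v'\cdot\xi=0$ whenever $v\cdot\xi=0$. A multiple of $v$ solves it. Apply Cramer's rule to the equations of a minimal face of the solution set, and multiply by the absolute value of the determinant. This gives an integer solution with entries of absolute value at most $d!<2^{d^2}$. So we may assume that
$$v=\sum_{0\le k<d^2}2^k\xi^k,\qquad \xi^k\in\{-1,0,1\}^d.$$

Put $v^k=\sum_{j\ge k}2^{j-k}\xi^j$ and $u^k=(2d+1)v^{k+1}+\xi^k$. For a threshold $\tau$ let $h_k(z)=[2^kv^k\cdot z\ge\tau]$. Then $h_{d^2}$ is constant and
$$[v\cdot z\ge\tau]=h_{d^2}+\sum_{0\le k<d^2}(h_k-h_{k+1}).$$
In terms of the integers $p=v^{k+1}\cdot z$ and $q=\xi^k\cdot z$,
$$h_k-h_{k+1}=[\,p+q/2\ge2^{-k-1}\tau\,]-[\,p\ge2^{-k-1}\tau\,].$$
Since $|q|\le d$, this difference vanishes unless $|p-2^{-k-1}\tau|\le d/2$. It is therefore nonzero for at most $(d+1)(2d+1)\le3d^2$ pairs $(p,q)$. The value $u^k\cdot z=(2d+1)p+q$ determines the pair. Hence $h_k-h_{k+1}$ is a signed sum of at most $3d^2$ functions $[u^k\cdot z=m]$. The vectors $u^k$ do not depend on $\tau$, and the claim follows. □

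For $\omega\in\{-1,1\}^\ell$ and $x\in X$ write $\omega x=(\omega_1x_1,\dots,\omega_\ell x_\ell)$. Fix a real number $t\in[0,\ell]$ and put
$$K_t=2^{\,st+9\ell\log^2s}.$$
Let $a(x)=\sum_i a_i\cdot x_i$ be a linear form on $X$. A level set $\{x;\,a(x)=\alpha\}$ is *large* if its probability is at least $1/K_t$, and *small* otherwise. A form has at most $K_t$ large level sets.

**Proposition 3.2** *Let $a$ be a linear form on $X$ and $t\in[0,\ell]$. If $x$ and $\omega$ are independent and uniformly distributed, then*
$$\Pr\big(x\text{ lies in a small level set of }a\text{ and }a(\omega x)=a(x)\big)\le2^{1-t}.$$

**Proof:** For $J\subseteq\{1,\dots,\ell\}$ put
$$a_J(x)=\sum_{i\in J}a_i\cdot x_i,\qquad \pi_J(x)=\Pr_{x'}\big(a_J(x')=a_J(x)\big),$$
and let $Z(x)=\{J;\,a_J(x)=0\}$. If $\omega$ equals $-1$ exactly on $J$, then $a(\omega x)=a(x)-2a_J(x)$. Thus
$$\Pr_\omega\big(a(\omega x)=a(x)\big)=2^{-\ell}|Z(x)|.$$

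Call $x$ *exceptional* if there are $I\subseteq J$ with $J\in Z(x)$ and $\pi_I(x)<6^{-\ell}$. Fix $I\subseteq J$ and all blocks outside $I$. The equation $a_J(x)=0$ then prescribes the value of $a_I(x)$. The pair $(I,J)$ can make $x$ exceptional only if this value has probability less than $6^{-\ell}$ and is attained. There are $3^\ell$ pairs, so $x$ is exceptional with probability at most $2^{-\ell}\le2^{-t}$.

It now suffices to show that a non-exceptional $x$ with $|Z(x)|\ge2^{\ell-t}$ lies in a large level set. Let $U_0=\{1,\dots,\ell\}$. Given $U_j$, let $I_j$ be a largest set of the form $J\cap U_j$ with $J\in Z(x)$, and put $U_{j+1}=U_j\setminus I_j$.

Each intersection $J\cap U_j$ comes from at most $2^{\ell-|U_j|}$ sets $J$. So there are at least $2^{|U_j|-t}$ distinct intersections, all of size at most $|I_j|$. Hence
$$2^{|U_j|-t}\le\sum_{I\subseteq U_j}s^{|I_j|-|I|}=s^{|I_j|}\Big(1+\frac1s\Big)^{|U_j|}\le s^{|I_j|}\,2^{2\ell/s}.$$
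With $\gamma_j=|U_j|-t-2\ell/s$ this reads $|I_j|\ge\gamma_j/\log s$, and so
$$\gamma_{j+1}\le\Big(1-\frac1{\log s}\Big)\gamma_j.$$
For $k=\lceil\log^2s\rceil$ we obtain $\gamma_k\le\ell\exp(-k/\log s)\le\ell/s$. Therefore $|U_k|\le t+3\ell/s$.

The sets $I_0,\dots,I_{k-1},U_k$ partition the blocks. Since $x$ is not exceptional, $\pi_{I_j}(x)\ge6^{-\ell}$ for every $j$. We have $a(x')=a(x)$ whenever $x'$ agrees with $x$ on $U_k$ and $a_{I_j}(x')=a_{I_j}(x)$ for all $j<k$. These events are independent, so
$$\Pr_{x'}\big(a(x')=a(x)\big)\ge2^{-s|U_k|}\,6^{-k\ell}\ge2^{-st-3\ell(k+1)}\ge1/K_t.$$
The last step uses $k+1\le3\log^2s$. □

Let $V$ be the space of functions $\varphi$ on $X$ with $\varphi(\omega x)=\varphi(x)$ for all $\omega$ and $x$. The even characters form an orthonormal basis of $V$. The orthogonal projection onto $V$ is $P\varphi(x)=\mathbf E_\omega\varphi(\omega x)$. For $S\subseteq X$,
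$$\|P1_S\|^2=\langle1_S,P1_S\rangle=\Pr(x\in S,\ \omega x\in S).$$
So Proposition 3.2 says that the small level sets $S$ of any linear form satisfy
$$\sum_{S\text{ small}}\|P1_S\|^2\le2^{1-t}. \tag{3}$$

## 4 Rates of approximation by networks with bounded output weights

We prove the lower bound for every function $g$ on $X\times X$ that is unchanged when a block of either argument is complemented. Such a function has a singular value decomposition
$$g(x,y)=\sum_{i=1}^M\lambda_i\varphi_i(x)\psi_i(y),\qquad\lambda_1\ge\dots\ge\lambda_M\ge0, \tag{4}$$
where $(\varphi_i)$ and $(\psi_i)$ are orthonormal bases of $V$. If $g$ is a combination of the products $\chi(x)\chi(y)$ with $\chi$ even, the $\lambda_i$ are the absolute values of its coefficients.

**Theorem 4.1** *Let $g$ be as in (4), let $\sigma$ be a nondecreasing sigmoidal function, and let $F$ be computed by a $\sigma$-network with $n$ units and weight at most $W$. Let $t\in[0,\ell]$, and let $r,R$ be positive integers with $r\ge3d^2nK_t$ and $r+R\le M$. Then*
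$$\lambda_{r+1}+\dots+\lambda_{r+R}\le\sqrt R\,\|g-F\|+6d^4W2^{-t}.$$

**Proof:** By Proposition 3.1, $F$ is a constant plus a linear combination of functions
$$G(x,y)=[\,a(x)+a'(y)=m\,].$$
The absolute values of the coefficients sum to at most $3d^4W$, and at most $d^2n$ pairs $(a,a')$ of linear forms occur.

For $c\in\mathcal R^{r+R}$ put $\varphi_c=\sum_ic_i\varphi_i$ and $\psi_c=\sum_ic_i\psi_i$. We require $\varphi_c$ to be orthogonal to the constants and to the indicators of all large level sets of the forms $a$. We require $\psi_c$ to be orthogonal to the indicators of all large level sets of the forms $a'$. These are at most $1+2d^2nK_t\le r$ homogeneous linear conditions on $c$. Choose orthonormal solutions $c^1,\dots,c^R$ and put
$$\Phi(x,y)=\sum_{j=1}^R\varphi_{c^j}(x)\,\psi_{c^j}(y).$$

Both $(\varphi_{c^j})$ and $(\psi_{c^j})$ are orthonormal systems in $V$, so $\|\Phi\|=\sqrt R$. The numbers $\mu_i=\sum_j(c^j_i)^2$ lie in $[0,1]$ and sum to $R$. Hence
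$$\langle g,\Phi\rangle=\sum_{i\le r+R}\lambda_i\mu_i\ge\lambda_{r+1}+\dots+\lambda_{r+R}.$$

Next we estimate $\langle F,\Phi\rangle$. The constant term contributes zero. For $S,T\subseteq X$,
$$\langle1_{S\times T},\Phi\rangle=\sum_j\langle1_S,\varphi_{c^j}\rangle\langle1_T,\psi_{c^j}\rangle.$$
By the inequalities of Cauchy–Schwarz and Bessel, this is at most $\|P1_S\|\,\|P1_T\|$ in absolute value. It vanishes if $S$ is a large level set of one of the forms $a$, or if $T$ is a large level set of one of the forms $a'$.

Each $G$ is the sum over $\alpha$ of the indicators of $S_\alpha\times T_\alpha$, where $S_\alpha=\{a=\alpha\}$ and $T_\alpha=\{a'=m-\alpha\}$. Only terms in which both sets are small contribute. By Cauchy–Schwarz and (3),
$$|\langle G,\Phi\rangle|\le\Big(\sum_{S_\alpha\text{ small}}\|P1_{S_\alpha}\|^2\Big)^{1/2}\Big(\sum_{T_\alpha\text{ small}}\|P1_{T_\alpha}\|^2\Big)^{1/2}\le2^{1-t}.$$
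So $|\langle F,\Phi\rangle|\le6d^4W2^{-t}$. The theorem follows from $\langle g,\Phi\rangle\le\|g-F\|\,\|\Phi\|+|\langle F,\Phi\rangle|$. □

For the block functions, this matches Proposition 2.2.

**Theorem 4.2** *Let $\sigma$ be a nondecreasing sigmoidal function, $\ell\ge1$, $s\ge2$ and $d=2\ell s$. For every $W$ with $2d+1\le W\le2^\ell$,*
$$\big|\log n_\sigma(f_{\ell,s},W)-s(\ell-\log W)\big|\le10\,(s\log d+\ell\log^2s).$$
*The lower estimate of $n_\sigma$ holds for all $W\ge1$. For $\sigma=\vartheta$, the upper estimate is achieved by a network that computes $f_{\ell,s}$ exactly.*

**Proof:** For the upper estimate, use Proposition 2.2 and the remark after it with
$$t=\max\Big\{0,\Big\lfloor\log\frac W{2d+2}\Big\rfloor\Big\}.$$
The weight is at most $W$, and $t\ge\log W-\log(4d+4)$. So the logarithm of the number of units exceeds $s(\ell-\log W)$ by at most
$$s\log(4d+4)+\ell+\log(d+2)\le4s\log d+\ell.$$

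For the lower estimate, let a network with $n$ units and weight at most $W$ have error at most $\|f_{\ell,s}\|/2=1/(2\sqrt M)$. Put $t=\log(24d^4W)$. We claim that
$$\log n\ge s(\ell-t)-\ell-9\ell\log^2s-\log(12d^2). \tag{5}$$
If $t>\ell$, the right side is negative. Otherwise $4$ divides $M$, and (5) says that $3d^2nK_t\ge M/4$. Suppose that this fails. By Proposition 2.1, all $\lambda_i$ equal $1/M$. Theorem 4.1 with $r=M/4$ and $R=3M/4$ then gives
$$\frac34\le\frac{\sqrt3}{4}+\frac14,$$
which is false. This proves (5). Since $d\ge4$ and $s\ge2$, we have $s\log(24d^4)+\log(12d^2)\le10s\log d$, and the lower estimate follows. □

Dividing by $\ell s=d/2$ gives the whole trade-off curve.

**Corollary 4.3** *Let $\sigma$ be a nondecreasing sigmoidal function and let $\tau\in(0,1]$ be fixed. If $s\to\infty$ and $\ell/\log d\to\infty$, then*
$$n_\sigma(f_{\ell,s},2d+1)=2^{(1+o(1))d/2},\qquad n_\sigma(f_{\ell,s},2^{\tau\ell})=2^{(1-\tau+o(1))d/2}.$$

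We now return to the estimate (1). From here on, $d$ need not equal $2\ell s$.

**Corollary 4.4** *For every $A\ge1$ and $\eta\in(0,1)$ there exists $C$ with the following property. Let $d\ge2$ and*
$$d^C2^{-d/4}\le\varepsilon\le d^{-C}. \tag{6}$$
*Then there is a $\{0,1\}$-valued function $f$ of $d$ boolean variables, with $B_f=1$ and $\|f\|\ge2\varepsilon$, such that:*

*(i) $f$ is computed exactly by at most $d^C$ Heaviside units with output weights $\pm1$, and also by a $\vartheta$-network of weight $2d+1$;*

*(ii) for every nondecreasing sigmoidal $\sigma$, every $\sigma$-network of weight at most $d^A$ with error at most $\|f\|/2$, in particular with error at most $\varepsilon$, has at least $\varepsilon^{-2+\eta}$ units.*

**Proof:** Put $L=2\log(1/\varepsilon)$ and $\ell=\lceil8(A+10)\eta^{-1}\log d\rceil$. Let $s$ be the largest integer with $\ell(s-1)\le L-2$. Then $L-2<\ell s\le L+\ell$, and (6) says that
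$$2C\log d\le L\le d/2-2C\log d.$$
So if $C$ is large enough in terms of $A$ and $\eta$, we have
$$2\ell s\le d,\qquad2^{\ell+1}\le d^C,\qquad s\ge2,\qquad\frac{10\log^2s}{s}\le\frac\eta8,\qquad L\ge\frac8\eta.$$

Let $f$ be $f_{\ell,s}$ applied to the first $2\ell s$ variables. Proposition 2.1 gives $B_f=1$ and $\|f\|\ge2\varepsilon$. Proposition 2.2 gives (i).

Given a network as in (ii), fix the remaining variables so that the error does not increase. By Theorem 4.2, its number $n$ of units satisfies
$$\log n\ge\ell s\Big(1-\frac{(A+10)\log d}{\ell}-\frac{10\log^2s}{s}\Big)\ge(L-2)\Big(1-\frac\eta4\Big)\ge L\Big(1-\frac\eta2\Big).\qquad\square$$

At the left end of (6), the bound in (ii) exceeds $2^{(1/2-\eta)d}$ for large $d$. In the maximum norm, the function obtained there is hard at all accuracies simultaneously.

**Corollary 4.5** *In the setting of Corollary 4.4, let $f$ be the function constructed for $\varepsilon=d^C2^{-d/4}$. For every $\varepsilon$ satisfying (6) and every nondecreasing sigmoidal $\sigma$, every $\sigma$-network of weight at most $d^A$ with $\max|f-F|\le\varepsilon$ has at least $\varepsilon^{-2+\eta}$ units.*

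**Proof:** The number $\ell$ does not depend on $\varepsilon$, and the block length $s'$ belonging to $\varepsilon$ is at most the block length $s$ of $f$. Fix the unused variables, and identify the last $s-s'+1$ variables within each block of $x$ and of $y$. This turns $f$ into $f_{\ell,s'}$. It turns $F$ into a network with the same number of units, the same weight, and error at most $\varepsilon\le\|f_{\ell,s'}\|/2$. The last estimate in the previous proof applies. □

Some regularity of $\sigma$ is necessary in these lower bounds. A general sigmoidal function may take arbitrary values from $[0,1]$ at $2^d$ distinct points $v\cdot z$, so it can be chosen to compute a given boolean function with one unit.

## 5 Conclusion

For the block functions and any nondecreasing sigmoidal activation, a bound $W\in[2d+1,2^\ell]$ on the output weights makes $(2^\ell/W)^s$ hidden units necessary and sufficient, up to a factor $2^{\mathcal O(s\log d+\ell\log^2s)}$. Consequently, for errors in the range (6), the exponent of $1/\varepsilon$ in (1) cannot be lowered while the weight is bounded by a fixed polynomial in $d$. This holds even for boolean functions of spectral norm one that have exact networks of polynomial size. For the same functions, every exact Heaviside network of least weight is exponentially larger than the smallest exact network.

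The bound on the output weights is essential to our argument. We do not know whether $f_{\ell,s}$ requires $2^{\Omega(\ell)}$ Heaviside units when these weights are unrestricted.
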